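\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Greedy}{\textsc{Greedy}}
\newcommand{\Alg}{\textsc{Alg}}

\begin{document}
\title{The Universality of Random Partitioning\\
\large Optimal Core-sets and One-Pass Algorithms from Arbitrary Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partitioning the data at random allows the greedy algorithm to approximate many submodular maximization problems in two MapReduce rounds. We show that random partitioning succeeds whenever \emph{any} distributed algorithm does. Take any submodular objective and any hereditary constraint whose feasible sets have at most $k$ elements. Suppose that some protocol, with arbitrary messages and any number of rounds, achieves an $\alpha$-approximation using $s$ bits. Then the problem has randomized composable core-sets of size $O(sk/\eps)$ with ratio $\frac{\alpha}{1+\alpha}-\eps$. It also has a one-pass random-order streaming algorithm with ratio $\frac{(e-1)\alpha}{e-1+\alpha}-\eps$ that stores $O_\eps(sk\log^2 n)$ of the $n$ input elements. Both ratios are optimal for every $\alpha$. When every set of elements is a legal input, the core-sets can even be selected by the standard greedy algorithm, run on an auxiliary coverage function. The results bound communication and memory; local computation is unrestricted.
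\end{abstract}

\section{Introduction}
Many tasks in data analysis ask for a small, valuable subset of a very large dataset $V$. They are commonly written as
\[ \max\{f(S): S\subseteq V,\ S\in\I\}, \]
where $f$ is a non-negative submodular function and the family $\I$ of feasible sets is closed under taking subsets. Coverage, summarization, matching and packing problems all have this form.

When $V$ is spread over many machines, the simplest approach is to let each machine select a few of its elements, called a \emph{core-set}, and to solve the problem on the union of the selections. Under an arbitrary partition this fails even for coverage. Barbosa, Ene, Nguyen and Ward \cite{BENW15} and Mirrokni and Zadimoghaddam \cite{MZ15} discovered that it works under a \emph{random} partition. In particular, \cite{BENW15} obtains a constant factor for every monotone problem on which the greedy algorithm obtains one.

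A general distributed algorithm has much more freedom. It can interact for many rounds, exchange sketches and dual solutions, and exploit structure that the greedy algorithm does not see. How much of this power can one random partition replace? We show that it replaces all of it, up to a constant factor in the approximation, and we determine that factor exactly.

\subsection{Background and Related Work}
The two-round greedy scheme is due to Mirzasoleiman et al.\ \cite{MKSK13}. For arbitrary partitions, Indyk et al.\ \cite{IMMM14} ruled out small constant-factor core-sets for coverage, and Assadi and Khanna \cite{AK18} proved round lower bounds for general protocols. Kumar et al.\ \cite{KMVV13} obtained constant factors by repeated sampling and pruning.

The \textsc{RandGreeDi} algorithm of \cite{BENW15} partitions the data at random, runs \Greedy{} on each part, and runs an algorithm \Alg{} on the union of the results. For monotone $f$, if \Greedy{} has ratio $\alpha$ and \Alg{} has ratio $\beta$, it has ratio $\alpha\beta/(\alpha+\beta)$. The proof uses a consistency property: elements that \Greedy{} rejects one at a time are also rejected together. The same authors later gave a multi-round framework for algorithms that have this property \cite{BENW16}. Other randomized core-sets and two-round algorithms have been designed problem by problem, for example for cardinality constraints \cite{MZ15,LV19} and matchings \cite{AK17,ABBMS19}. Random-order streaming algorithms are likewise known for cardinality constraints \cite{ASS19} and for matroids, $p$-systems and related classes \cite{BFLS26,P26}. All of these results rely on the structure of a particular problem or algorithm.

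Two earlier theorems have the same flavor as ours. Feldman et al.\ \cite{FMSSS10} simulate deterministic streaming algorithms for total symmetric functions by mergeable summaries. Li, Nguyen and Woodruff \cite{LNW14} simulate turnstile algorithms by linear sketches. Both start from one-pass algorithms, so neither removes interaction.

Our main tool is the information-theoretic analysis of set disjointness by Bar-Yossef et al.\ \cite{BJKS04} and Jayram \cite{J09}. It was developed for lower bounds, and we use it to select elements. We also use Clarkson's reweighting \cite{C95}, compression by voting as in Moran and Yehudayoff \cite{MY16}, a weighted form of the halving algorithm \cite{L88}, and Shamir's secret sharing \cite{S79}.

\subsection{Our Contribution}
We start from an arbitrary protocol with ratio $\alpha$ and communication $s$, and assume nothing about how it works. Call an element \emph{influential} if adding it to a random half of a machine's data noticeably changes the distribution of the protocol's transcript. A machine holds only $O(sk/\eps)$ influential elements. We show that the other elements behave like those rejected by \Greedy: even jointly, they cannot form a solution much better than one the machine already has. Table~\ref{tab} lists the consequences. The objective need not be monotone.

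\begin{table}[h]
\centering\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Ratio, up to $O(\eps)$ & Elements kept & Theorem\\ \hline
randomized core-set & $\frac{\alpha}{1+\alpha}$ & $O(sk/\eps)$ & \ref{thm:core}\\ \hline
one pass, random order & $\frac{(e-1)\alpha}{e-1+\alpha}$ & $O(sk\log^2 n/\eps^7)$ & \ref{thm:stream}\\ \hline
\Greedy{} on a coverage function & $\alpha$ & $s\cdot\mathrm{poly}(k,\log|\Omega|,1/\eps)$ & \ref{thm:greedy}\\ \hline
\end{tabular}
\caption{Consequences of an $\alpha$-approximate protocol with $s$ bits of communication. In the last row, every subset of the universe $\Omega$ must be a legal input.}\label{tab}
\end{table}

In terms of the approximation factor $1/\alpha$, giving up interaction costs an additive $1$ for core-sets and an additive $1/(e-1)$ for a random-order stream. For example, a problem that can be solved exactly in many passes has a $(1-1/e-\eps)$-approximation in one random pass. Theorem~\ref{thm:tight} shows that neither loss can be reduced for any $\alpha$, even if the algorithm may use arbitrary messages of any sublinear size.

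The last row says that the method of \cite{BENW15} is complete. If a problem has a good protocol at all, then \textsc{RandGreeDi} approximates it once its first round is given the right objective. It follows that interactive protocols, multi-pass streams, one-pass random-order streams and randomized core-sets give constant-factor approximations for exactly the same problems (Corollary~\ref{cor:equiv}). In particular, ruling out core-sets for a problem rules out every protocol, regardless of its messages and rounds.

The constructions may take exponential time. Because of the factor $k$, they are meant for solutions much smaller than the dataset. For particular problems, special algorithms can give better constants \cite{MZ15,ASS19}.

\subsection{Preliminaries}
\textbf{Problems.} A problem consists of a finite universe $\Omega$, a submodular function $f:2^\Omega\to\mathbb{R}_{\ge0}$ with $f(\emptyset)=0$, a hereditary family $\I$ of sets of size at most $k$, and a family of legal inputs $V\subseteq\Omega$. We assume that subsets of legal inputs are legal. We write $n=|V|$ and
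\[ \val(A)=\max\{f(S):S\subseteq A,\ S\in\I\}. \]
For weights $a_x$ we write $a(B)=\sum_{x\in B}a_x$.

\begin{lemma}\label{lem:weights}
For every $A$ there are a set $O\subseteq A$ with $|O|\le k$ and weights $a_o\ge0$, $o\in O$, such that $a(O)=\val(A)$ and $\val(B)\ge a(B\cap O)$ for all $B$.
\end{lemma}
\begin{proof}
Let $O$ be optimal in $A$. Order it, and let $a_o$ be the marginal value of $o$ with respect to its predecessors. Submodularity and optimality give $a_o\ge f(O)-f(O-o)\ge0$. The set $B\cap O$ is feasible, and submodularity gives $f(B\cap O)\ge a(B\cap O)$.
\end{proof}
The lemma implies that $\val$ is subadditive. It is our only use of submodularity, so the results also hold for fractionally subadditive objectives.

\medskip\noindent\textbf{Protocols.} The input is partitioned among $t$ machines, which write on a shared blackboard for any number of rounds. They may use public and private coins. The \emph{transcript} consists of the public coins and the contents of the blackboard. It determines the output, which must always be a feasible subset of the input.

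Fix $\eps\le\alpha/4$ such that $1/\eps$ is an integer. An \emph{$(\alpha,s)$-protocol} writes at most $s$ bits and has expected output value at least $\alpha\val(V)$ on every legal input $V$, in one of two senses:
\begin{enumerate}
\item[(i)] $t\ge k$, and the guarantee holds for every partition; or
\item[(ii)] $t\ge k^2/\eps$, and the guarantee holds when each element is placed on an independent, uniformly random machine.
\end{enumerate}
For example, a streaming algorithm with $p$ passes and $b$ bits of memory gives a protocol of type (i) with $s=O(kpb)$.

Throughout Sections \ref{sec:inf}--\ref{sec:greedy} we fix an $(\alpha,s)$-protocol. In Sections \ref{sec:core} and \ref{sec:stream} a machine simulates it only on elements that the machine holds. Those results therefore also apply when $f$ and $\I$ are given by oracles that can be queried only on available elements.

\medskip\noindent\textbf{Information.} The squared Hellinger distance between two distributions is
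\[ h^2(P,Q)=\tfrac12\bigl\|\sqrt P-\sqrt Q\bigr\|_2^2=1-\sum_\tau\sqrt{P(\tau)Q(\tau)}. \]
Mutual information $\mathrm I$ is measured in bits. We use Pinsker's inequality and two other standard facts (see \cite{BJKS04}). If $B_1,B_2,\dots$ are independent, then $\sum_i\mathrm I(B_i;\tau)\le\mathrm I(B_1,B_2,\dots;\tau)$. If $B$ is a uniform bit and $\tau$ has law $P_B$, then $\mathrm I(B;\tau)\ge h^2(P_0,P_1)$.

\section{Influential Elements}\label{sec:inf}
In this section, all sets are subsets of one legal input. Let $C$ and $X$ be disjoint and let $\sigma:C\cup X\to[t]$. Delete each element of $X$ independently with probability $1/2$, place the remaining elements of $C\cup X$ according to $\sigma$, and run the protocol. Let $P^\sigma$ be the law of the transcript. For $x\notin C\cup X$, let $P^\sigma_{x\to j}$ be the law when $x$ is also placed on machine $j$. Define
\[ \Inf(x\mid C,X)=\E_{\sigma,j}\bigl[h^2(P^\sigma,P^\sigma_{x\to j})\bigr], \]
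where $\sigma$ and $j$ are uniform and independent. We say that $x$ is \emph{influential for $(C,X)$} if $x\notin C\cup X$ and $\Inf(x\mid C,X)>\eps/(14k)$. Put
\[ K=14sk/\eps. \]

\begin{lemma}\label{lem:few}
At most $K$ elements $x\in X$ are influential for $(C,X-x)$. Consequently, if $A$ is disjoint from $C$ and $X$ contains each $x\in A$ independently with probability $\pi(x)$, then
\begin{equation}\label{eq:sample}
\E\Bigl[\sum_{x\in A}\pi(x)\,\mathbf 1[x\text{ is influential for }(C,X-x)]\Bigr]\le K.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\sigma$ on $C\cup X$, and let the bit $B_x$ indicate that $x$ is not deleted. These bits are independent of each other and of the public coins. Given the public coins, the transcript $\tau$ takes at most $2^s$ values. Hence $\sum_{x\in X}\mathrm I(B_x;\tau)\le s$.

The laws of $\tau$ given $B_x=0$ and $B_x=1$ are the two laws in the definition of $\Inf(x\mid C,X-x)$, with $j=\sigma(x)$. Averaging over $\sigma$ gives $\sum_{x\in X}\Inf(x\mid C,X-x)\le s$, which proves the first claim.

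The event $x\in X$ is independent of $X-x$. So the left side of \eqref{eq:sample} is the expected number of $x\in X$ that are influential for $(C,X-x)$.
\end{proof}

The next lemma takes the place of the consistency property of \Greedy.

\begin{lemma}\label{lem:joint}
Let $R$ be disjoint from $C\cup X$, with $|R|\le k$. If no element of $R$ is influential for $(C,X)$, then
\[ \val(C\cup X)\ge(\alpha-\eps)\val(C\cup R). \]
\end{lemma}
\begin{proof}
Fix $\sigma$ and an injection $\phi:R\to[t]$. For $A\subseteq R$, let $P_A$ be the law of the transcript when the elements of $A$ are added to the experiment defining $P^\sigma$, at the machines given by $\phi$.

The probability of a transcript is a product of $t$ factors, each depending on the input of one machine. This remains true after averaging over the deletions, because they are independent across machines. Since $\phi$ is injective, disjoint sets $A,B\subseteq R$ satisfy $P_A(\tau)P_B(\tau)=P_\emptyset(\tau)P_{A\cup B}(\tau)$. Therefore
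\begin{equation}\label{eq:paste}
h^2(P_A,P_B)=h^2(P_\emptyset,P_{A\cup B}).
\end{equation}

We now repeat an argument of Jayram \cite{J09}. Let $A_1,\dots,A_r$ be disjoint, with $r$ even. Any vectors satisfy $\sum_{i<j}\|u_i-u_j\|^2\le r\sum_i\|u_i\|^2$. Apply this to $u_i=\sqrt{P_{A_i}}-\sqrt{P_\emptyset}$. A random perfect matching of $[r]$ contains each pair with probability $1/(r-1)$. So, by \eqref{eq:paste}, some perfect matching $M$ satisfies
\[ \sum_{\{i,j\}\in M}h^2(P_\emptyset,P_{A_i\cup A_j})\le\frac r{r-1}\sum_i h^2(P_\emptyset,P_{A_i}). \]
Start with the singletons of $R$, padded with empty sets to a power of two, and merge repeatedly. Since $\prod_{i\ge1}2^i/(2^i-1)<3.5$, we obtain
\[ h^2(P_\emptyset,P_R)\le3.5\sum_{x\in R}h^2(P_\emptyset,P_{\{x\}}). \]
Now let $\sigma$ and the injection $\phi$ be uniformly random. Each $\phi(x)$ is uniform, so the right side has expectation at most $3.5k\cdot\eps/(14k)=\eps/4$.

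Let $\mathcal B$ be the set of transcripts whose output has value greater than $\val(C\cup X)$. Then $P_\emptyset(\mathcal B)=0$. Cauchy--Schwarz gives $1-h^2(P_\emptyset,P_R)\le\sqrt{1-P_R(\mathcal B)}$, and hence $P_R(\mathcal B)\le2h^2(P_\emptyset,P_R)$. Thus, with $R$ added, $\mathcal B$ has probability at most $\eps/2$. For a protocol of type (ii), replace $\phi$ by a uniformly random map. This adds at most $k^2/(2t)\le\eps/2$ to the probability.

In both cases the guarantee of the protocol applies to the resulting experiment. Its input contains $C\cup R$, so the expected output value is at least $\alpha\val(C\cup R)$. The output value is at most $\val(C\cup X)$ outside $\mathcal B$, and it is always at most $\val(C\cup X)+\val(R)$. Hence
\[ \alpha\val(C\cup R)\le\val(C\cup X)+\eps\val(R)\le\val(C\cup X)+\eps\val(C\cup R).\qedhere \]
\end{proof}

\section{A Randomized Core-set from an Arbitrary Protocol}\label{sec:core}
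\textbf{Algorithm.} Send each element of $V$ to one of $m$ machines, independently and uniformly. The number $m$ is unrelated to $t$. Machine $i$, holding $V_i$, computes an optimal feasible set $S_i\subseteq V_i$. Its core-set is
\[ S_i\cup\{x\in V_i: x\text{ is influential for }(\emptyset,V_i-x)\}, \]
which has at most $k+K$ elements by Lemma~\ref{lem:few}. A final machine receives the union $S$ of the core-sets and runs a $\beta$-approximation algorithm \Alg{} on it. It returns the best of $\Alg(S),S_1,\dots,S_m$.

\medskip\noindent\textbf{Analysis.} As in \cite{BENW15}, we divide the optimum into a part that is selected and a part that is rejected. Let $O$ and $a$ be given by Lemma~\ref{lem:weights} for $V$. For $o\in O$, let $p_o$ be the probability that $o$ is influential for $(\emptyset,X)$, where $X$ contains each element of $V-o$ independently with probability $1/m$.

\begin{lemma}\label{lem:first}
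$\E[f(S_1)]\ge(\alpha-\eps)(1-1/m)\sum_{o\in O}a_o(1-p_o)$.
\end{lemma}
\begin{proof}
Let $R$ consist of the elements of $O\setminus V_1$ that are not influential for $(\emptyset,V_1)$. Lemmas \ref{lem:joint} and \ref{lem:weights} give $f(S_1)=\val(V_1)\ge(\alpha-\eps)a(R)$. The set $V_1-o$ is independent of the location of $o$, so $\Pr[o\in R]=(1-1/m)(1-p_o)$.
\end{proof}

\begin{lemma}\label{lem:second}
$\E[f(\Alg(S))]\ge\beta\sum_{o\in O}a_op_o$.
\end{lemma}
\begin{proof}
Given that $o$ is on machine $i$, the set $V_i-o$ has the law used to define $p_o$. Thus $\Pr[o\in S]\ge p_o$. Now use $\val(S)\ge a(S\cap O)$.
\end{proof}

\begin{theorem}\label{thm:core}
Suppose that a problem has an $(\alpha,s)$-protocol, and let $m\ge1/\eps$. The algorithm above sends $O(sk/\eps)$ elements from each machine and has expected ratio at least $\frac{\alpha\beta}{\alpha+\beta}-2\eps$. In particular,
\[ \E[\val(S)]\ge\Bigl(\frac{\alpha}{1+\alpha}-2\eps\Bigr)\val(V). \]
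\end{theorem}
\begin{proof}
Let $z$ be the expected output value and let $\alpha'=(\alpha-\eps)(1-1/m)\ge\alpha-2\eps$. Lemmas \ref{lem:first} and \ref{lem:second} give $z/\alpha'+z/\beta\ge a(O)=\val(V)$. The first claim follows because $y\mapsto y\beta/(y+\beta)$ is $1$-Lipschitz. The second is the case $\beta=1$.
\end{proof}
If $m<1/\eps$, each machine can split its data at random and act as $1/\eps$ machines.

\section{One Pass over a Random-Order Stream}\label{sec:stream}
A streaming algorithm can do better than a core-set, because the elements it has collected may make further elements influential. On the other hand, it cannot store a large set $X$ against which to test influence. We replace that set by a short sequence of small samples, chosen by reweighting.

\medskip\noindent\textbf{Algorithm.} We assume that $n\ge2$ is known. Put $\ell=\lceil\log_2n\rceil$, $J=\ell/\eps$ and $\lambda=\eps^2/J$. We view the elements as arriving at independent uniform times in $[0,1)$. Time is divided into $1/\eps$ phases of length $\eps$. Each phase consists of $J$ \emph{sampling intervals} of length $\lambda$, followed by a \emph{collecting interval} of length $\eps(1-\eps)$. The algorithm simulates this view by drawing in advance the number of elements in each interval.

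Let $C_p$ be the set stored in the collecting intervals before phase $p$. In the $j$th sampling interval of phase $p$, the algorithm stores a sample $X_{p,j}$. For any $x\in V$, let $\nu_{p,j}(x)$ be the number of $i\le j$ such that $x$ is influential for $(C_p,X_{p,i})$, and let
\[ \pi_{p,j}(x)=\lambda\,2^{\min\{\nu_{p,j-1}(x),\,\ell\}-\ell}. \]
These numbers can be computed from $x$ and the stored sets. The rules are as follows.
\begin{enumerate}
\item An element $x$ arriving in the $j$th sampling interval, which starts at time $\theta$, joins $X_{p,j}$ with probability $(1-\theta)\pi_{p,j}(x)/\lambda$.
\item After the sampling intervals, every $x$ with $\nu_{p,J}(x)\ge\ell$ is regarded as \emph{marked}. It remains marked in all later phases.
\item An element arriving in a collecting interval is stored if it is marked.
\end{enumerate}
The output is the best feasible subset of all stored elements.

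\medskip\noindent\textbf{Analysis.} We first bound the memory.

\begin{lemma}\label{lem:memory}
The expected number of stored elements is $O(sk\log^2n/\eps^6)$.
\end{lemma}
\begin{proof}
Fix a phase $p$. Let $\Phi_j$ be the sum of $\pi_{p,j+1}(x)$ over the elements that have not arrived by the end of its first $j$ sampling intervals. Then $\Phi_0\le\lambda n2^{-\ell}\le1$.

Given the past, each element that has not yet arrived joins $X_{p,j}$ independently with probability $\pi_{p,j}(x)$. Thus $\E|X_{p,j}|=\E[\Phi_{j-1}]$. The rate of $x$ at most doubles, and it changes only if $x$ is influential for $(C_p,X_{p,j}-x)$. So \eqref{eq:sample} gives $\E[\Phi_j]\le\E[\Phi_{j-1}]+K$, and $\E[\Phi_j]\le1+JK$ for all $j\le J$.

At most $\Phi_J/\lambda$ elements are marked in phase $p$ before they arrive. Summing over the phases, the expected storage is at most $\eps^{-1}(J+1/\lambda)(1+JK)=O(J^2K/\eps^3)$.
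\end{proof}

Scale $f$ so that $\val(V)=1$, and take $O$ and $a$ from Lemma~\ref{lem:weights}. Let $z$ be the expected output value. For $o\in O$, consider the execution in which $o$ is removed from the stream, while the parameters and all other times and coins are unchanged. Let $T_o$ be the first phase in which that execution marks $o$, or $\infty$ if there is none. Define
\[ v_p=\sum_{o\in O}a_o\Pr[T_o\le p],\qquad c_p=\E[a(O\cap C_p)]. \]

\begin{lemma}\label{lem:growth}
For every phase $p$,
\[ c_{p+1}=c_p+\eps(1-\eps)v_p\qquad\text{and}\qquad v_p\ge c_p+1-2\eps-\frac z{\alpha-\eps}. \]
\end{lemma}
\begin{proof}
Call $o$ \emph{regular} if it arrives in a collecting interval. For regular $o$, the executions with and without $o$ agree until $o$ is stored. Hence $o$ is collected in phase $p$ exactly when it arrives in that phase's collecting interval and $T_o\le p$. Since $T_o$ is independent of the arrival time of $o$, the first claim follows.

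Let $R_j$ consist of the elements of $O\setminus(C_p\cup X_{p,j})$ that are not influential for $(C_p,X_{p,j})$. By Lemmas \ref{lem:joint} and \ref{lem:weights}, for every $j$ the output has value at least
\[ \val(C_p\cup X_{p,j})\ge(\alpha-\eps)\bigl(a(O\cap C_p)+a(R_j)\bigr). \]
A regular $o$ with $T_o>p$ is in no sample, is not in $C_p$, and has $\nu_{p,J}(o)<\ell=\eps J$. It therefore lies in $R_j$ for at least $(1-\eps)J$ values of $j$. The element $o$ is regular with probability $1-\eps$, independently of $T_o$. Averaging over $j$ and taking expectations,
\[ \frac z{\alpha-\eps}\ge c_p+(1-\eps)^2(1-v_p)\ge c_p+1-v_p-2\eps.\qedhere \]
\end{proof}

\begin{theorem}\label{thm:stream}
If a problem has an $(\alpha,s)$-protocol, then it has a one-pass random-order streaming algorithm that stores $O(sk\log^2n/\eps^7)$ elements and has expected ratio at least
\[ \frac{(e-1)\alpha}{e-1+\alpha}-O(\eps). \]
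\end{theorem}
\begin{proof}
Let $\Delta=1-2\eps-z/(\alpha-\eps)$. Lemma~\ref{lem:growth} gives $c_{p+1}+\Delta\ge(1+\eps(1-\eps))(c_p+\Delta)$. Since $c_1=0$,
\[ z\ge c_{1/\eps+1}\ge\kappa\Delta,\qquad\text{where }\kappa=(1+\eps(1-\eps))^{1/\eps}-1=e-1-O(\eps). \]
Solving for $z$ gives $z\ge(1-2\eps)\frac{\kappa(\alpha-\eps)}{\kappa+\alpha-\eps}$. Finally, stop the algorithm if its storage exceeds $1/\eps$ times the bound of Lemma~\ref{lem:memory}. This has probability at most $\eps$, so it costs at most $\eps$ in expected value.
\end{proof}

\section{The Standard Greedy Algorithm Is Universal}\label{sec:greedy}
In this section every subset of $\Omega$ is a legal input, and $f$ and $\I$ are known to all machines. We discard the elements with $\val(\{x\})=0$, since by subadditivity they never increase $\val$. We first show that every input lies inside one of a few sets of comparable value.

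\begin{lemma}\label{lem:containers}
Let $\alpha'=(\alpha-\eps)(1-3\eps)$. There is a family $\U$ of at most $e^L$ subsets of $\Omega$, with $L=O(sk\log^3|\Omega|/\eps^4)$, such that every $A\subseteq\Omega$ is contained in some $U\in\U$ with $\val(A)\ge\alpha'\val(U)$.
\end{lemma}
\begin{proof}
Put $\ell=\lceil\log_2(2|\Omega|)\rceil$ and $J=4\ell/\eps$. We construct pairs $(C_j,X_j)$ of disjoint subsets of $A$, for $j=1,\dots,J$. Let $\nu_j(x)$ be the number of $i\le j$ such that $x$ is influential for $(C_i,X_i)$, and let $\pi_j(x)=\eps2^{\nu_{j-1}(x)-\ell}$. Set $C_j=\{x\in A:\nu_{j-1}(x)=\ell\}$, and put each $x\in A\setminus C_j$ in $X_j$ independently with probability $\pi_j(x)$. The count of an element stops growing once it enters $C_j$, so $\pi_j\le\eps$ on $A$.

By \eqref{eq:sample}, $\E\sum_{x\in A}\pi_j(x)\le1+JK$ for all $j$. Hence $\E|X_j|\le1+JK$ and $\E|C_j|\le(1+JK)/\eps$. With probability at least $3/4$,
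\begin{equation}\label{eq:length}
\sum_j(|C_j|+|X_j|)\le8J(1+JK)/\eps.
\end{equation}
The number of samples containing a given $x$ is dominated by a binomial variable with mean $\eps J$. It exceeds $2\eps J$ with probability at most $e^{-\eps J/3}\le1/(2|\Omega|)$. So we can fix an outcome in which \eqref{eq:length} holds and no element lies in more than $2\eps J$ samples.

Say that step $j$ \emph{accepts} $x\in\Omega$ if $x\notin X_j$ and $x$ is not influential for $(C_j,X_j)$. In particular, it accepts all of $C_j$. Let $U$ be the set of elements accepted by at least $(1-3\eps)J$ steps. An element of $A$ fails at most $\ell+2\eps J\le3\eps J$ steps, so $A\subseteq U$.

Take $O$ and $a$ from Lemma~\ref{lem:weights} for $U$, and let $O_j$ be the part of $O$ accepted by step $j$. Lemma~\ref{lem:joint} with $R=O_j\setminus C_j$ gives $\val(A)\ge(\alpha-\eps)a(O_j)$. Averaging over $j$ gives $\val(A)\ge\alpha'\val(U)$.

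The set $U$ is determined by the list of pairs $(C_j,X_j)$. By \eqref{eq:length}, there are $\exp(O(J^2K\log|\Omega|/\eps))$ such lists.
\end{proof}

\noindent\textbf{Algorithm.} Remove the empty set from $\U$, let $q=\lceil L/\eps\rceil$, and define
\[ g(S)=\sum_{U\in\U:\ S\not\subseteq U}\val(U)^{-q}. \]
This is a weighted coverage function, in which $x$ covers the sets $U$ that do not contain it. It does not depend on the input. Let $\Greedy(A)$ be the set chosen from $A$ by
\[ K'=1+\lceil(L+q\ln(k/\alpha'))/\eps\rceil \]
steps of the standard greedy algorithm for $g$. Ties are broken by a fixed order, and the algorithm stops early only if it exhausts $A$.

\medskip\noindent\textbf{Analysis.} Let $W(S)=\sum_{U\in\U:\,U\supseteq S}\val(U)^{-q}$ be the uncovered weight. For nonempty $S$, Lemma~\ref{lem:containers} and the monotonicity of $\val$ give
\begin{equation}\label{eq:W}
(\alpha'/\val(S))^q\le W(S)\le e^L\val(S)^{-q}.
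\end{equation}

\begin{theorem}\label{thm:greedy}
Suppose that a problem has an $(\alpha,s)$-protocol and that every subset of $\Omega$ is legal. Then $\val(\Greedy(A))\ge(\alpha-6\eps)\val(A)$ for every $A\subseteq\Omega$. Moreover, for a random partition of $V$ among any number of machines,
\[ \E\Bigl[\val\Bigl(\bigcup_i\Greedy(V_i)\Bigr)\Bigr]\ge\Bigl(\frac\alpha{1+\alpha}-6\eps\Bigr)\val(V). \]
\end{theorem}
\begin{proof}
For the first claim we may assume $|A|>K'$. Let $\mu=\max_{x\in A}\val(\{x\})$, so that $\val(A)\le k\mu$. Each greedy step minimizes $W$. By \eqref{eq:W}, $W\le e^L\mu^{-q}$ after the first step, and $W\ge(\alpha'/(k\mu))^q$ at all times. By the choice of $K'$, some later step retains at least a $1-\eps$ fraction of $W$. If $S$ is the set before that step, then $W(S+x)\ge(1-\eps)W(S)$ for every $x\in A$.

Choose $U\supseteq S$ from $\U$ with probability proportional to $\val(U)^{-q}$. It contains each $x\in A$ with probability at least $1-\eps$. By Lemma~\ref{lem:weights}, Jensen's inequality and \eqref{eq:W},
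\[ (1-\eps)\val(A)\le\E[\val(U)]\le\E[\val(U)^q]^{1/q}\le\Bigl(\frac{e^L}{W(S)}\Bigr)^{1/q}\le\frac{e^\eps\val(S)}{\alpha'}. \]
Since $(1-\eps)e^{-\eps}\alpha'\ge\alpha-6\eps$, the first claim follows.

The second claim now follows by the argument of \cite{BENW15}. Take $O$ and $a$ for $V$, and let $R=\{o\in O:o\notin\Greedy(V_1+o)\}$. We have $\Greedy(V_1\cup R)=\Greedy(V_1)$, since the first element $o\in R\setminus V_1$ to be selected would also be selected from $V_1+o$. Hence $\val(\Greedy(V_1))\ge(\alpha-6\eps)a(R)$. Each $o$ is selected on its own machine with probability $1-\Pr[o\in R]$. Combine these two facts as in Theorem~\ref{thm:core}, with $\beta=1$.
\end{proof}

\begin{corollary}\label{cor:equiv}
Consider a family of problems in which all subsets of $\Omega$ are legal. Call a quantity \emph{small} if it is polynomial in $k$ and $\log|\Omega|$. If one of the following achieves a constant ratio, then all of them do:
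\begin{enumerate}
\item[(a)] a protocol for arbitrary partitions among $k$ machines, with small communication;
\item[(b)] an arbitrary-order streaming algorithm with small memory and a small number of passes;
\item[(c)] core-sets of small size, for random partitions among any number of machines;
\item[(d)] a one-pass random-order streaming algorithm with small memory;
\item[(e)] a small number of greedy steps on a fixed coverage function, followed by choosing the best feasible subset of the result.
\end{enumerate}
\end{corollary}
\begin{proof}
The three theorems show that (a) implies (c), (d) and (e). A greedy step takes one pass, so (e) implies (b). Passing the memory from machine to machine shows that (b) implies (a). Finally, (c) and (d) each give a protocol of type (ii) with small communication. For (d), the machines announce the sizes of their parts, shuffle their parts, and process them in turn. Theorem~\ref{thm:greedy} then gives (e).
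\end{proof}

\section{A Tight Example}\label{sec:tight}
We show that the ratios in Theorems \ref{thm:core} and \ref{thm:stream} are optimal. In our example each optimal element has a secret key, and shares of that key are stored in the earlier optimal elements. Collecting more of the optimum therefore allows more of it to be recognized, at the rate given by Lemma~\ref{lem:growth}.

\medskip\noindent\textbf{The problem.} Fix integers $1\le k_0<k$, and put
\[ D=\lceil\alpha(k-k_0)\rceil,\qquad d_i=\min\{D,\max\{0,i-k_0\}\}\quad(i\in[k]). \]
Thus $d_1\le\dots\le d_k=D$. Let $n=kN$, where $N\to\infty$ while $k$ stays fixed. Let $\F$ be a prime field of size between $n^{k+2}$ and $2n^{k+2}$.

An element is a tuple $(i;y_i,y_{i+1},\dots,y_k)$ with $i\in[k]$ and all $y_l\in\F$. Its \emph{slot} is $i$ and its \emph{key} is $(i,y_i)$. An input is legal if its elements have distinct keys. A \emph{codeword} is a set $\{Z_1,\dots,Z_k\}$ of the form
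\[ Z_i=(i;Q_i(i),Q_{i+1}(i),\dots,Q_k(i)), \]
where $Q_l$ is a polynomial of degree less than $d_l$, and $Q_l=0$ if $d_l=0$. A set is feasible if it has at most $D$ elements or is contained in a codeword. The objective is $f(S)=|S|$.

\begin{lemma}\label{lem:protocol}
The problem has a deterministic $\alpha$-approximate protocol for every partition among any number $t$ of machines, using $O_k(t\log n)$ bits.
\end{lemma}
\begin{proof}
Process the slots $l=1,\dots,k$ in order. For every choice of $d_l$ announced elements from distinct earlier slots, interpolate their coordinates $y_l$ to obtain a polynomial $Q$ of degree less than $d_l$. The element with key $(l,Q(l))$, if present, is announced. At the end, announce any $\min\{D,|V|\}$ elements, and output the best feasible set of announced elements. The number of announcements is bounded in terms of $k$.

If $\val(V)\le k-k_0$, the last step gives ratio $\alpha$. Otherwise an optimal set $O$ lies in a codeword and misses fewer than $k_0$ slots. Its element in slot $l$ is then preceded by at least $d_l$ elements of $O$. By induction on $l$, all of $O$ is announced.
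\end{proof}

\noindent\textbf{The hard input.} Choose independent uniform polynomials $Q_l$, and let $Z$ be their codeword. In each slot add $N-1$ independent uniform elements, called \emph{decoys}. The optimum is $k$. With probability $1-o(1)$ the keys are distinct and
\begin{equation}\label{eq:nodecoy}
\text{no feasible subset of the input with more than $D$ elements contains a decoy.}
\end{equation}
Indeed, a key is repeated with probability at most $n^2/|\F|$. In a set violating \eqref{eq:nodecoy}, the last coordinate of a decoy is determined by $D$ other elements. This has probability at most $n^{D+1}/|\F|$.

Distribute the input at random among $m\ge k^2/\eps$ players. Each sends one message of $b=o(n/m)$ bits, where $b\ge1$. A referee then outputs at most $k$ elements. We consider two settings:
\begin{itemize}
\item In the \emph{simultaneous} setting, a player hears no messages.
\item In the \emph{sequential} setting, a player hears all earlier messages. This includes one-pass random-order algorithms with $b$ bits of memory, because each player can shuffle its part.
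\end{itemize}
We fix the public coins and extend the algorithm arbitrarily to illegal inputs.

Condition on the holder of each $Z_i$ and on the number of elements that each player has in each slot. This is independent of the field entries. Except with probability $\eps/2+o(1)$, the $k$ holders are distinct and the holder of each $Z_i$ has at least $N/(2m)$ elements in slot $i$. Call such a placement \emph{typical}.

We now define the \emph{exposed} slots of a typical placement, in the order of their holders. Let $E_i$ be the set of exposed slots whose holders are heard by the holder of $Z_i$. Slot $i$ is exposed if $|E_i|\ge d_i$.

\begin{lemma}\label{lem:hide}
Fix a typical placement with fewer than $D$ exposed slots. With probability $1-o(1)$, the output contains no $Z_i$ whose slot is unexposed.
\end{lemma}
\begin{proof}
In the order of their holders, replace the unexposed $Z_i$ in the input by fresh decoys. We show that each replacement changes the joint law of $Z$ and the messages by $o(1)$ in total variation.

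Consider the replacement of $Z_i$. Let $G$ consist of the elements $(Z_j)_{j\in E_i}$ and the messages heard by the holder of $Z_i$. The earlier replacements have already been made, so these messages depend on $Z$ only through $(Z_j)_{j\in E_i}$. For each $l\ge i$, those elements reveal at most $|E_i|<d_i\le d_l$ values of $Q_l$, all at points other than $i$. Hence $Z_i$ is uniform in its slot and independent of $G$.

List the holder's elements of slot $i$ in random order as $Y_1,\dots,Y_{N'}$, and let $M$ be its message. Both before and after the replacement, the $Y_u$ are uniform, mutually independent, and independent of $G$. So $(G,M)$ has the same law in both experiments. After the replacement, $Z_i$ is independent of $(G,M)$. Before it, $Z_i=Y_w$ for a uniform index $w$ that is independent of $(G,Y,M)$. In that experiment,
\[ \mathrm I(Z_i;G,M)\le\mathrm I(Y_w;M\mid G,w)=\frac1{N'}\sum_u\mathrm I(Y_u;M\mid G)\le\frac b{N'}=o(1). \]
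By Pinsker's inequality, the two laws of $(G,M,Z_i)$ are $o(1)$ apart.

Given this triple, the rest is generated in the same way in both experiments. One draws $Z$ conditioned on $Z_i$ and $(Z_j)_{j\in E_i}$, then draws the other players' decoys and computes the remaining messages. This proves the claim about one replacement.

After at most $k$ replacements, the messages depend on $Z$ only through fewer than $D$ of its elements. For each unexposed $i$, the coordinate $Q_k(i)$ is then uniform given the messages. So the output contains an unexposed $Z_i$ with probability at most $k^2/|\F|$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\kappa=1$ in the simultaneous setting and $\kappa=e-1$ in the sequential setting. Fix $0<\delta<\alpha/(\kappa+\alpha)$ and let $k_0=\lfloor\delta k\rfloor$. There are arbitrarily large $k$ such that, given that the holders are distinct, fewer than $D$ slots are exposed with probability at least $1-\eps$.
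\end{lemma}
\begin{proof}
The condition on $\delta$ says that $\kappa\delta<\alpha(1-\delta)$, and $D\ge\alpha(1-\delta)k$. In the simultaneous setting exactly $k_0$ slots are exposed, and we are done.

In the sequential setting the slots come in uniformly random order. As long as the number $u$ of exposed slots is less than $D$, the next slot $i$ is exposed exactly when $i\le k_0+u$. It suffices to show that this rule, applied throughout, exposes fewer than $D$ slots.

Choose $r$ so large that $((1-1/r)^{-r}-1)\delta<\alpha(1-\delta)$. Let $k$ be a large multiple of $r$, and cut the order into $r$ equal pieces. Apply Hoeffding's inequality for sampling without replacement and a union bound. With probability at least $1-\eps$, for every $y$, each piece contains at most $y/r+k^{2/3}$ slots $i\le y$.

Let $u_j$ be $k_0$ plus the number of slots exposed in the first $j$ pieces. Every slot exposed in piece $j$ is at most $u_j$, so $u_j-u_{j-1}\le u_j/r+k^{2/3}$. Hence $u_r\le(1-1/r)^{-r}(k_0+rk^{2/3})$. For large $k$ this gives $u_r-k_0<D$.
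\end{proof}

\begin{theorem}\label{thm:tight}
Let $\alpha\in(0,1]$ and $\eps>0$. For each statement below there are a constant $k$ and a sequence of problems with $f(S)=|S|$ that have deterministic $(\alpha,O(\log n))$-protocols and satisfy the statement for large $n$.
\begin{enumerate}
\item[(a)] Under a random partition among $m\ge k^2/\eps$ machines, every simultaneous protocol with messages of $o(n/m)$ bits has expected ratio at most $\frac\alpha{1+\alpha}+3\eps$.
\item[(b)] Every one-pass random-order streaming algorithm with $o(n)$ bits of memory has expected ratio at most $\frac{(e-1)\alpha}{e-1+\alpha}+3\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:protocol} supplies the protocol. For (a), use the simultaneous setting. For (b), use the sequential setting with $m=\lceil k^2/\eps\rceil$. In Lemma~\ref{lem:count}, take $\delta$ close enough to $\alpha/(\kappa+\alpha)$, and then $k$ large enough, that
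\[ \frac Dk\le\frac{\kappa\alpha}{\kappa+\alpha}+\eps. \]
Except with probability $3\eps/2+o(1)$, the input is legal and satisfies \eqref{eq:nodecoy}, the placement is typical, and fewer than $D$ slots are exposed. In that case a feasible output with more than $D$ elements must contain an unexposed $Z_i$. By Lemma~\ref{lem:hide}, this has probability $o(1)$. Since the optimum is $k$, the expected ratio is at most $D/k+3\eps/2+o(1)$.
\end{proof}

\end{document}
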